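# Beyond the Clique Embedding Power: Coded Reductions for Boolean Conjunctive Queries and Sum-Product Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Koutris and Zhao gave a semiring-oblivious reduction from $k$-clique to the sum-product problem of any hypergraph $\mathcal H$. It yields conditional lower bounds whose exponent is the clique embedding power $\mathsf{emb}(\mathcal H)$. We strengthen this reduction by storing each clique vertex with an erasure code. The exponent becomes the *coded embedding power* $\mathsf{cemb}(\mathcal H)$, a computable number between $\mathsf{emb}(\mathcal H)$ and the submodular width $\mathsf{subw}(\mathcal H)$.

The improvement can be polynomial. We construct hypergraphs, of growing arity, with $\mathsf{cemb}=\mathsf{subw}=q^3$ and $\mathsf{emb}\le 6q^2$. The ratio $\mathsf{cemb}/\mathsf{emb}$ is unbounded even on graphs. Under the Boolean Clique Conjecture, we obtain the optimal exponent of combinatorial algorithms for several queries on which clique embeddings fall short, including the box queries of every dimension $r\ge3$. For some queries, such as the hyper-boat, a gap to the submodular width remains.

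## 1 Introduction

Building on the embeddings of Marx [16], Fan, Koutris and Zhao [10] showed how to turn the hardness of $k$-clique into a lower bound for every Boolean Conjunctive Query (BCQ). They map the clique vertices to connected, pairwise touching sets of variables of the query hypergraph $\mathcal H$. If each hyperedge meets at most $\lambda$ of these sets, an $n$-vertex clique instance becomes a database $I$ of size $O(n^\lambda)$. The best ratio $k/\lambda$ is the *clique embedding power* $\mathsf{emb}(\mathcal H)$. Under the Boolean Clique Conjecture, no combinatorial algorithm has a smaller exponent. On the algorithmic side, $\mathsf{PANDA}$ [2] runs in time $\tilde O(|I|^{\mathsf{subw}(\mathcal H)})$.

The two exponents agree on cycles and chordal hypergraphs [10], and on all graphs of submodular width below 2 [7], but they differ in general. Improving either bound was left open in [10]. To our knowledge, $\mathsf{emb}(\mathcal H)$ has remained the best general lower bound derived from cliques, and it plays this role in the recent study of Bringmann and Gorbachev [8].

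We show that the same conjecture implies more. In a clique embedding, a variable holds either all of a clique vertex or none of it. We instead encode the vertex into several *shares*, any $d$ of which determine it. Each share has a $1/d$ fraction of the vertex's bits and is placed on its own connected set. A hyperedge that meets $d$ shares can read the vertex, and a hyperedge that meets fewer pays only for those it meets.

The difficulty is to ensure that the shares form a codeword, since there may be no hyperedge that sees all of them. We show that this can be enforced at subpolynomial cost whenever the touching graph of the shares is $d$-connected. The argument adapts a construction of Vrana and Christandl [18], based on the orthogonal representations of Lovász, Saks and Schrijver [15]. It acts only on vertex names, so the reduction works over every commutative semiring.

**Our Contributions.**

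- We define the *coded embedding power* and show that $\mathsf{emb}\le\mathsf{cemb}\le\mathsf{subw}$ (Section 3).
- We prove that every coded embedding gives a deterministic, semiring-oblivious reduction from $k$-clique (Section 4). This contains the main theorem of [10] as a special case. Under the Boolean Clique Conjecture, it raises the lower bound for combinatorial algorithms from $\mathsf{emb}$ to $\mathsf{cemb}$.
- We show that $\mathsf{cemb}$ is rational, attained and computable (Section 5).
- We give explicit queries with $\mathsf{emb}<\mathsf{cemb}=\mathsf{subw}$ (Section 6). For the $r$-dimensional box query, $\mathsf{cemb}=2-1/r$, whereas $\mathsf{emb}$ never exceeds the golden ratio. For a graph on 12 vertices, the exponent rises from $9/4$ to $5/2$.
- We construct hypergraphs with $\mathsf{cemb}=\mathsf{subw}=w$ and $\mathsf{emb}=O(w^{2/3})$, and graphs with $\mathsf{subw}=w$, $\mathsf{cemb}\ge w/2$ and $\mathsf{emb}=O(w/\sqrt{\log w})$, for arbitrarily large $w$. We also show that coded embeddings give no gain on the hyper-boat query (Section 7).

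## 2 Background

Throughout, $\mathcal H=(V,E)$ is a fixed hypergraph in which every vertex lies in a hyperedge. Two vertices are *adjacent* if a hyperedge contains both. A vertex set is *connected* if it is nonempty and induces a connected subgraph of this adjacency graph. Two sets *touch* if some hyperedge meets both; in particular, intersecting sets touch. Logarithms are binary.

**The SumProduct Problem.** Let $\sigma=(\mathbf D,\oplus,\otimes,\mathbf 0,\mathbf 1)$ be a commutative semiring. An instance $I$ of $\mathsf{SumProd}\langle\sigma,\mathcal H\rangle$ has a finite domain for each variable $v\in V$, and a $\mathbf D$-valued function $R_e$ of the variables in $e$ for each $e\in E$. The functions are given as tables of their nonzero entries, and $|I|$ is the total number of rows. The *value* of $I$ is
$$\bigoplus_{\nu}\bigotimes_{e\in E}R_e(\nu|_e),$$
where $\nu$ ranges over all valuations. A *solution* is a valuation whose product is nonzero. The Boolean semiring gives the BCQ of $\mathcal H$.

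An instance of *$k$-Clique over $\sigma$* consists of weights $w_{ij}:[n]^2\to\mathbf D$ for $1\le i<j\le k$. Its value is
$$\bigoplus_{\mathbf a\in[n]^k}\ \bigotimes_{i<j}w_{ij}(a_i,a_j).$$
To sum over the $k$-cliques of an edge-weighted graph on $[n]$, let $w_{ij}(a,b)$ be the weight of $ab$ if $a<b$ and $ab$ is an edge, and $\mathbf 0$ otherwise.

We use a RAM with $O(\log n)$-bit words and unit-cost semiring operations. Constants in running times may depend on $\mathcal H$ and on the embedding.

**Tree Decompositions and Width.** A tree decomposition $(\mathcal T,\chi)$ assigns a bag $\chi(t)\subseteq V$ to each node of a tree, so that every hyperedge lies in a bag and the bags containing any given vertex form a subtree. An *edge-dominated polymatroid* is a monotone submodular function $h$ on subsets of $V$ with $h(\emptyset)=0$ and $h(e)\le1$ for all $e\in E$. The submodular and fractional hypertree widths are
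$$\mathsf{subw}(\mathcal H)=\sup_h\min_{(\mathcal T,\chi)}\max_t h(\chi(t)),\qquad \mathsf{fhw}(\mathcal H)=\min_{(\mathcal T,\chi)}\max_t\rho^*(\chi(t)).$$
Here $h$ ranges over edge-dominated polymatroids and $\rho^*$ is the fractional edge cover number. We have $\mathsf{subw}\le\mathsf{fhw}$ [16].

**Clique Embeddings.** A *clique embedding* of $K_k$, for $k\ge3$, maps each $i\in[k]$ to a connected set $\psi(i)$, so that any two images touch. Its *depth* (the weak edge depth of [10]) is the maximum over $e\in E$ of $|\{i:\psi(i)\cap e\ne\emptyset\}|$. The quantity $\mathsf{emb}(\mathcal H)$ is the supremum of $k/\lambda$ over clique embeddings of $K_k$ of depth $\lambda$, over all $k$.

**Conjectures in Fine-Grained Complexity.** Our reduction is unconditional. To derive lower bounds from it, we use the following two conjectures, in the form given in [8].

**Definition 1 (Boolean Clique Conjecture).** For all $k\ge3$ and $\epsilon>0$, no combinatorial algorithm detects a $k$-clique in an $n$-vertex graph in time $O(n^{k-\epsilon})$.

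**Definition 2 (Clique Listing Conjecture).** For all $k\ge3$ and $\epsilon>0$, no algorithm lists the $k$-cliques of an $n$-vertex graph in time $O(n^{k-\epsilon}+t)$, where $t$ is their number.

As usual, "combinatorial" is an informal term that excludes techniques such as fast matrix multiplication. We do not use the Min-Weight $k$-Clique Conjecture, also assumed in [10], which has since been refuted for polynomially bounded integer weights [3].

## 3 The Coded Embedding Power

### 3.1 Coded Embeddings

We call a graph *$d$-connected* if it has at least $d$ nodes and remains connected after the deletion of any set of fewer than $d$ nodes.

**Definition 3 (Coded Embedding).** A *coded embedding* of $K_k$ into $\mathcal H$, for $k\ge3$, gives each $i\in[k]$ an integer *threshold* $d_i\ge1$ and a list of connected sets $S_{i,1},\dots,S_{i,m_i}$, called its *shares*. Repetitions are allowed. For $X\subseteq V$, write
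$$N_i(X)=\{s\in[m_i]:S_{i,s}\cap X\ne\emptyset\},$$
and say that $X$ *decodes* $i$ if $|N_i(X)|\ge d_i$. We require:

1. For every $i$, the graph $\Gamma_i$ on $[m_i]$ that joins distinct $s,t$ when $S_{i,s}$ and $S_{i,t}$ touch is $d_i$-connected.
2. For all $i\ne j$, some hyperedge decodes both $i$ and $j$.

Put $\ell_i(X)=\min\{1,|N_i(X)|/d_i\}$. The *load* of $X$ is $\ell(X)=\sum_i\ell_i(X)$, and the *depth* of the embedding is $\max_{e\in E}\ell(e)$.

Clique embeddings are exactly the coded embeddings with $m_i=d_i=1$ for all $i$, and the two notions of depth then agree. Each $\ell_i$ is a truncated coverage function, so it is monotone, submodular and subadditive.

**Example 4.** Take variables $u_1,u_2,u_3,z_1,z_2,z_3$ and the eight hyperedges that contain one variable from each pair $\{u_j,z_j\}$. We embed $K_5$. Three clique vertices have threshold 1 and a single share, namely $\{z_1\}$, $\{z_2\}$ and $\{z_3\}$ respectively. The other two each have threshold 2 and shares $\{u_1\},\{u_2\},\{u_3\}$. One can think of splitting such a vertex into halves $a',a''$ and storing $a'$, $a''$ and $a'+a''$. The depth is 3, giving the ratio $5/3$. Clique embeddings reach only $3/2$ here (Theorem 13).

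**Definition 5 (Coded Embedding Power).** The *coded embedding power* $\mathsf{cemb}(\mathcal H)$ is the supremum of $k/\lambda$ over all $k\ge3$ and all coded embeddings of $K_k$ into $\mathcal H$, where $\lambda$ is the depth.

### 3.2 Embedding Properties

The next two statements extend Lemma 6 and Theorem 7 of [10].

**Lemma 6.** For any coded embedding and any tree decomposition $(\mathcal T,\chi)$ of $\mathcal H$, some bag decodes every $i\in[k]$.

*Proof.* The nodes whose bags meet a given connected set form a subtree, and the subtrees of two touching sets intersect.

Let $\mathcal T_i$ be the set of nodes whose bags decode $i$. Suppose that $t\notin\mathcal T_i$ lies on the path between $t_1,t_2\in\mathcal T_i$. Since $|N_i(\chi(t))|<d_i$, the graph $\Gamma_i-N_i(\chi(t))$ is connected. The subtrees of its shares therefore have a connected union, which avoids $t$. This union contains $t_1$ and $t_2$, because each of their bags meets at least $d_i$ shares. This is a contradiction, so $\mathcal T_i$ is a subtree.

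By condition 2, the subtrees $\mathcal T_i$ intersect pairwise. By the Helly property, they have a common node. ∎

**Theorem 7.** For every hypergraph, $\mathsf{emb}(\mathcal H)\le\mathsf{cemb}(\mathcal H)\le\mathsf{subw}(\mathcal H)$.

*Proof.* Clique embeddings are coded embeddings, which gives the first inequality. For a coded embedding of depth $\lambda$, the function $h=\ell/\lambda$ is an edge-dominated polymatroid. By Lemma 6, every tree decomposition has a bag on which $h$ equals $k/\lambda$. ∎

## 4 Lower Bounds

We now state the main theorem.

**Theorem 8.** Suppose $K_k$ has a coded embedding into $\mathcal H$ of depth $\lambda$. Let $\sigma$ be any commutative semiring and let $c\ge1$. If $\mathsf{SumProd}\langle\sigma,\mathcal H\rangle$ is solvable in time $O(|I|^c)$, then $k$-Clique over $\sigma$ is solvable in time
$$n^{c\lambda}\cdot2^{O(\sqrt{\log n})}.$$
The reduction is deterministic and does not depend on $\sigma$. If for each $i$ some hyperedge meets all shares of $i$, then a single call suffices and the time is $O(n^{c\lambda})$.

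The last sentence applies to every clique embedding, and recovers Theorem 11 of [10].

The codes come from the following theorem of Lovász, Saks and Schrijver [15]. They prove it over the reals. The rational version is established by Vrana and Christandl [18, proof of Theorem 3].

**Theorem 9 ([15, 18]).** Let $\Gamma$ be a $d$-connected graph on $[m]$, with $m>d$. There are vectors $c_1,\dots,c_m\in\mathbb Q^{m-d}$ such that any $m-d$ of them are linearly independent, and $\langle c_s,c_t\rangle=0$ whenever $s\ne t$ are nonadjacent.

**Lemma 10.** Let $\Gamma$ be a $d$-connected graph on $[m]$. There are an integer $m\times d$ matrix $G$ and an integer matrix $C$ with $m$ columns such that:

- (a) any $d$ rows of $G$ are linearly independent;
- (b) over $\mathbb Q$, the kernel of $C$ is the column space of $G$;
- (c) $(C^{\top}C)_{st}=0$ whenever $s\ne t$ are nonadjacent.

*Proof.* If $m=d$, let $G$ be the identity and $C$ a zero row. Otherwise, scale the vectors of Theorem 9 to be integral and use them as the columns of $C$. This gives (c). The kernel of $C$ has dimension $d$, and we let the columns of $G$ be integer vectors forming a basis of it. This gives (b).

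If $Gy$ vanishes in $d$ coordinates, then $CGy=0$ is a linear relation among the other $m-d$ columns of $C$. Hence $Gy=0$, and so $y=0$. This proves (a). ∎

*Proof of Theorem 8.* Let $G_i,C_i$ be the matrices of Lemma 10 for $\Gamma_i$ and $d_i$.

**Encoding.** Put $D=\lceil\sqrt{\log n}\,\rceil$ and $B_i=\lceil n^{1/(d_iD)}\rceil$. For $a\in[n]$, arrange the $d_iD$ digits of $a-1$ in base $B_i$ as a $d_i\times D$ matrix $A_i(a)$. The *codeword* of $a$ is
$$X_i(a)=G_iA_i(a)\in\mathbb Z^{m_i\times D}.$$
It has one row for each share. By Lemma 10(a), any $d_i$ of its rows determine $a$.

The entries of $X_i(a)$ have absolute value at most $\gamma B_i$, for a constant $\gamma\ge1$. Thus each row ranges over a set of size at most
$$(3\gamma B_i)^D\le(6\gamma)^D\,n^{1/d_i}.\tag{1}$$

For each $i$, partition $[n]$ into *classes* according to the Gram matrix $X_i(a)X_i(a)^{\top}$. This matrix has $m_i^2$ integer entries, each of absolute value at most $D\gamma^2B_i^2=2^{O(\sqrt{\log n})}$. Hence there are $2^{O(\sqrt{\log n})}$ classes. The products $P=P_1\times\dots\times P_k$, where $P_i$ is a class for $i$, partition $[n]^k$ into $2^{O(\sqrt{\log n})}$ parts. We build one instance $I_P$ for each part.

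**The instance $I_P$.** A value of the variable $v$ has one coordinate for each pair $(i,s)$ with $v\in S_{i,s}$. That coordinate is an integer vector in $[-\gamma B_i,\gamma B_i]^D$. For $\mathbf a\in P$, let $\nu_{\mathbf a}$ be the valuation in which every coordinate $(i,s)$ equals row $s$ of $X_i(a_i)$.

Call a tuple on $e$ *admissible* if it equals $\nu_{\mathbf a}|_e$ for some $\mathbf a\in P$. For each pair $i<j$, fix a hyperedge $\theta(i,j)$ that decodes both. On admissible tuples, set
$$R_e(\nu_{\mathbf a}|_e)=\bigotimes_{i<j:\ \theta(i,j)=e}w_{ij}(a_i,a_j),$$
where the empty product is $\mathbf 1$. This is well defined, because $\nu_{\mathbf a}|_e$ determines $a_i$ whenever $e$ decodes $i$. All other tuples get the value $\mathbf 0$.

**Size.** An admissible tuple on $e$ is obtained by choosing, independently for each $i$, the restriction to the rows $N_i(e)$ of some $X_i(a)$ with $a\in P_i$. There are at most $n$ such restrictions. By (1), there are also at most $2^{O(D)}n^{|N_i(e)|/d_i}$. The number of admissible tuples is therefore at most
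$$2^{O(D)}\prod_i n^{\ell_i(e)}\le2^{O(D)}n^{\lambda}.$$

A codeword occupies $O(\log n)$ bits. By sorting, we find the classes and the distinct restrictions, with a representative $a$ for each, in time $\tilde O(n)$. This is negligible, since condition 2 forces $\lambda\ge2$. Each table is then written in constant time per admissible tuple.

**Correctness.** We claim that a valuation $\nu$ whose restriction to every hyperedge is admissible equals $\nu_{\mathbf a}$ for exactly one $\mathbf a\in P$.

Fix $i$. Adjacent variables of $S_{i,s}$ lie in a common hyperedge, so they agree in coordinate $(i,s)$. Since $S_{i,s}$ is connected, this coordinate has a single value $y_s$. Let $Y$ be the matrix with rows $y_1,\dots,y_{m_i}$. Let $K$ be the Gram matrix common to the class $P_i$.

Suppose that $s=t$, or that $s$ and $t$ are adjacent in $\Gamma_i$. Then some hyperedge meets both shares. Its tuple is admissible, so $y_s$ and $y_t$ are rows $s$ and $t$ of one codeword from $P_i$. Hence $\langle y_s,y_t\rangle=K_{st}$. For all other pairs, $(C_i^\top C_i)_{st}=0$ by Lemma 10(c). So, in the Frobenius norm and for any $a\in P_i$,
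$$\|C_iY\|^2=\sum_{s,t}(C_i^\top C_i)_{st}\langle y_s,y_t\rangle=\sum_{s,t}(C_i^\top C_i)_{st}K_{st}=\|C_iX_i(a)\|^2=0.$$

By Lemma 10(b), $Y=G_iW$ for a rational matrix $W$. Now take a hyperedge that decodes $i$. By admissibility, $Y$ agrees in at least $d_i$ rows with $X_i(a_i)$ for some $a_i\in P_i$. Lemma 10(a) gives $W=A_i(a_i)$, so $Y=X_i(a_i)$. Doing this for every $i$ shows that $\nu=\nu_{\mathbf a}$. The tuple $\mathbf a$ is unique because each $X_i$ is injective. This proves the claim.

Every other valuation contributes $\mathbf 0$, and every pair $i<j$ is assigned to exactly one hyperedge. The value of $I_P$ is therefore
$$\bigoplus_{\mathbf a\in P}\ \bigotimes_{i<j}w_{ij}(a_i,a_j).$$
Adding these values over all $P$ solves the clique instance. We make $2^{O(\sqrt{\log n})}$ calls on inputs of size $n^\lambda2^{O(\sqrt{\log n})}$, which gives the stated time.

Finally, suppose that for each $i$ some hyperedge meets all shares of $i$. Admissibility at that hyperedge already shows that $Y$ is a codeword, so the classes are unnecessary. Taking $D=1$ and $P=[n]^k$ gives one instance of size $O(n^\lambda)$. ∎

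**Corollary 11.** Let $1\le c<\mathsf{cemb}(\mathcal H)$.

1. Under the Boolean Clique Conjecture, no combinatorial algorithm decides the BCQ of $\mathcal H$ in time $O(|I|^c)$.
2. Under the Clique Listing Conjecture, no algorithm lists its solutions in time $O(|I|^c+t)$, where $t$ is their number.

*Proof.* Choose a coded embedding with $c\lambda<k$. The reduction only relabels vertices by a fixed code, sorts, and forms Cartesian products. Thus part 1 follows from Theorem 8.

For part 2, the solutions of all the instances $I_P$ together are in bijection with the $k$-cliques. Each $a_i$ can be recovered from $d_i$ rows of its codeword in constant time, using an array whose size is $n^{1+o(1)}$ by (1). So the cliques could be listed in time $n^{c\lambda+o(1)}+O(t)$. ∎

## 5 Decidability of the Coded Embedding Power

Definition 5 places no bound on the clique size, the thresholds or the number of shares. Following the approach of [10] for $\mathsf{emb}$, we remove these parameters by passing to fractional multiplicities.

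A *type* $\tau$ consists of a nonempty family $\mathcal S_\tau$ of connected sets and a nonempty set $F_\tau\subseteq E$. A *cut* of $\tau$ is a subfamily $\mathcal K\subsetneq\mathcal S_\tau$ such that the touching graph of $\mathcal S_\tau\setminus\mathcal K$ is disconnected. A set $\Theta$ of types is *compatible* if the sets $F_\tau$, for $\tau\in\Theta$, intersect pairwise.

For compatible $\Theta$, take nonnegative variables $y_\tau$ and $x_{\tau,S}$, where $\tau\in\Theta$ and $S\in\mathcal S_\tau$. Write $x_\tau(e)=\sum_{S\in\mathcal S_\tau:\,S\cap e\ne\emptyset}x_{\tau,S}$, and consider the linear program
$$
\begin{aligned}
\max\quad&\sum_{\tau}y_\tau\\
\text{s.t.}\quad&\sum_{S\in\mathcal K}x_{\tau,S}\ge y_\tau&&\text{for all }\tau\text{ and all cuts }\mathcal K\text{ of }\tau,\\
&x_\tau(e)\ge y_\tau&&\text{for all }\tau\text{ and }e\in F_\tau,\\
&\sum_{\tau:\,e\in F_\tau}y_\tau+\sum_{\tau:\,e\notin F_\tau}x_\tau(e)\le1&&\text{for all }e\in E.
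\end{aligned}\tag{2}
$$
The zero vector is feasible. The objective is bounded, since $F_\tau\neq\emptyset$ forces $y_\tau\le1$.

**Theorem 12.** The number $\mathsf{cemb}(\mathcal H)$ is the largest optimum of (2) over the finitely many compatible sets $\Theta$. In particular, it is rational and computable. It is attained by a coded embedding.

*Proof.* Take a coded embedding of depth $\lambda$. Let the type of $i$ consist of its distinct shares and the hyperedges that decode it. The types that occur are compatible. For each $i$ of type $\tau$, add $1/\lambda$ to $y_\tau$, and add $1/(d_i\lambda)$ to $x_{\tau,S}$ for each occurrence of $S$ among its shares.

Deleting all copies of the sets in a cut disconnects $\Gamma_i$, so there are at least $d_i$ such copies. This gives the first constraint. The second holds by the definition of decoding, and the left side of the third equals $\ell(e)/\lambda$. The objective value is $k/\lambda$.

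Conversely, take a rational solution attaining the largest optimum, and discard the types with $y_\tau=0$. Choose positive integers $L$ and $d$ such that all $Ly_\tau$ and all $d\,x_{\tau,S}/y_\tau$ are integers, and $k=L\sum_\tau y_\tau\ge3$. For each $\tau$, create $Ly_\tau$ clique vertices. Give each of them threshold $d$, and $d\,x_{\tau,S}/y_\tau$ copies of each $S\in\mathcal S_\tau$ as shares.

Every $e\in F_\tau$ decodes these vertices. Hence condition 2 holds, and each clique vertex has at least $d$ shares. Suppose that deleting some shares disconnects $\Gamma_i$. Since copies of the same set are adjacent, the members of $\mathcal S_\tau$ with no remaining copy form a cut. By the first constraint, at least $d$ shares were deleted, so condition 1 holds. By the third constraint, the depth is at most $L$. The ratio of this embedding is thus at least $\sum_\tau y_\tau$. ∎

## 6 Examples of Tightness

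When $\mathsf{cemb}=\mathsf{subw}$, Corollary 11 shows that $\mathsf{PANDA}$ has the optimal exponent among combinatorial algorithms, assuming the Boolean Clique Conjecture. Table 1 collects the results of this section and the next.

| Query | $\mathsf{emb}$ | $\mathsf{cemb}$ | $\mathsf{subw}$ | Reference |
|---|---|---|---|---|
| Box $\mathcal B_3$ | $3/2$ | $5/3$ | $5/3$ | Theorem 13 |
| Box $\mathcal B_r$, $r\ge3$ | $\le(1+\sqrt5)/2$ | $2-1/r$ | $2-1/r$ | Theorem 13 |
| Graph $\mathcal O^+$ | $9/4$ | $5/2$ | $5/2$ | Theorem 15 |
| Hypergraph $\mathcal H_q$ | $\le6q^2$ | $q^3$ | $q^3$ | Theorem 17 |
| Graph $\mathcal G_q^+$ | $O(w/\sqrt{\log w})$ | $\ge w/2$ | $w$ | Theorem 18 |
| Hyper-boat | $7/4$ | $7/4$ | $2$ | [10], Proposition 19 |

*Table 1. The three exponents on the queries studied here.*

### 6.1 Box Queries

The *box query* $\mathcal B_r$ has variables $U=\{u_1,\dots,u_r\}$ and $Z=\{z_1,\dots,z_r\}$. Its $2^r$ hyperedges each contain exactly one variable from every pair $\{u_j,z_j\}$. This is the pattern underlying the Gowers box norm, and $\mathcal B_2$ is the 4-cycle.

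**Theorem 13.** For every $r\ge3$,
$$\mathsf{emb}(\mathcal B_r)\le\frac{1+\sqrt5}2<2-\frac1r=\mathsf{cemb}(\mathcal B_r)=\mathsf{subw}(\mathcal B_r).$$
Moreover, $\mathsf{emb}(\mathcal B_3)=3/2$.

*Proof.* Let $f_j$ be the hyperedge $\{z_j\}\cup(U\setminus\{u_j\})$. Note that swapping $u_j$ with $z_j$ is an automorphism.

We first embed $K_{2r-1}$. For each $j\in[r]$, one clique vertex has threshold 1 and the share $\{z_j\}$. The other $r-1$ clique vertices have threshold $r-1$ and the pairwise touching shares $\{u_1\},\dots,\{u_r\}$. Every pair of clique vertices is decoded by $Z$, by $U$, or by some $f_j$. A hyperedge with $t$ variables in $U$ has load $(r-t)+\min\{r-1,t\}\le r$. Hence $\mathsf{cemb}\ge2-1/r$.

Next, let $h$ be an edge-dominated polymatroid. After swaps, we may assume that $h(V\setminus\{z_j\})\le h(V\setminus\{u_j\})$ for every $j$. By subadditivity, some $j$ has $h(\{z_j\})\ge h(Z)/r$. The two bags $V\setminus\{u_j\}$ and $V\setminus\{z_j\}$ form a tree decomposition, and
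$$h(V\setminus\{u_j\})=h(f_j\cup Z)\le h(f_j)+h(Z)-h(\{z_j\})\le2-1/r.$$
So $\mathsf{subw}\le2-1/r$, and Theorem 7 gives both equalities.

Now take a clique embedding of $K_k$ of depth $\lambda$. The sets $\{u_j\}$ and $\{z_j\}$ do not touch, so after swaps we may assume that no image is a singleton $\{u_j\}$. Every image then contains a variable of $Z$ or two variables of $U$. Choose a random hyperedge by taking each $z_j$ independently with probability $p=(\sqrt5-1)/2$, and $u_j$ otherwise. It meets any given image with probability at least $\min\{p,1-p^2\}=p$. Hence $k/\lambda\le1/p=(1+\sqrt5)/2$.

For $r=3$, use instead the three hyperedges with exactly one variable in $U$. Every image meets at least two of them, so $2k\le3\lambda$. The images $\{z_1\},\{z_2\},\{u_1,u_2\}$ attain this bound. ∎

### 6.2 A Query with Binary Relations

Adding a vertex whose neighborhood is a small clique is of little use to a clique embedding. A coded embedding, however, can use such a vertex to collect shares. The following lemma makes the first point precise. Its statement about $\mathsf{emb}$ also follows from the clique separator lemma of [8].

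**Lemma 14.** Let $\mathcal G^+$ arise from a graph $\mathcal G$ by adding pairwise nonadjacent vertices, each of whose neighborhoods is a nonempty clique of size at most $s$ in $\mathcal G$. Then
$$\mathsf{emb}(\mathcal G^+)\le\max\{\mathsf{emb}(\mathcal G),\tfrac{s+1}2\},\qquad\mathsf{fhw}(\mathcal G^+)\le\max\{\mathsf{fhw}(\mathcal G),\tfrac{s+1}2\}.$$

*Proof.* Take a clique embedding of $K_k$ into $\mathcal G^+$ of depth $\lambda$. Suppose some image is $\{t\}$ for a new vertex $t$. Then every image meets the clique formed by $t$ and its neighbors. A uniformly random edge of this clique meets each image with probability at least $2/(s+1)$, so $k/\lambda\le(s+1)/2$.

Otherwise, every image containing a new vertex $t$ also contains a neighbor of $t$. Delete the new vertices from all images. The images stay nonempty and connected, since the neighbors of a new vertex form a clique. Two images that touched through an edge at a new vertex $t$ both contain a neighbor of $t$, so they still touch. We obtain an embedding into $\mathcal G$ of depth at most $\lambda$.

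For the second inequality, recall that in any tree decomposition of $\mathcal G$, every clique lies in a bag. For each new vertex $t$, attach to a bag containing its neighborhood a new bag consisting of $t$ and its neighbors. This bag has fractional edge cover number at most $(s+1)/2$. ∎

Let $\mathcal O$ be the octahedron graph, with vertices $u_j,z_j$ for $j\in[3]$ and all edges except the three pairs $u_jz_j$. Obtain $\mathcal O^+$ by adding six vertices $t_{j,p}$, for $j\in[3]$ and $p\in[2]$. The vertex $t_{j,p}$ is adjacent to $z_j$ and to the two vertices $u_l$ with $l\ne j$.

**Theorem 15.** We have $\mathsf{emb}(\mathcal O^+)=9/4$ and $\mathsf{cemb}(\mathcal O^+)=\mathsf{subw}(\mathcal O^+)=5/2$.

*Proof.* We embed $K_5$, with vertices $\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3$. The vertex $\beta_j$ has threshold 1 and the share $\{z_j\}$. The vertex $\alpha_p$ has threshold 2 and the three shares
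$$\{u_l\}\cup\{t_{j,p}:j\ne l\},\qquad l\in[3].$$
These are connected and touch pairwise.

Each edge $u_lu_{l'}$ decodes $\alpha_1,\alpha_2$. The edge $z_jz_{j'}$ decodes $\beta_j,\beta_{j'}$, and the edge $t_{j,p}z_j$ decodes $\alpha_p,\beta_j$. All these edges have load 2. The edges $u_lz_j$ have load $\frac12+\frac12+1$, and the edges $t_{j,p}u_l$ have load $\frac32$. Hence $\mathsf{cemb}(\mathcal O^+)\ge5/2$.

The bags $V(\mathcal O)\setminus\{u_1\}$ and $V(\mathcal O)\setminus\{z_1\}$ decompose $\mathcal O$, and each is spanned by a 5-cycle. So $\mathsf{fhw}(\mathcal O)\le5/2$. Lemma 14 and Theorem 7 now give $\mathsf{cemb}(\mathcal O^+)=\mathsf{subw}(\mathcal O^+)=5/2$.

The value $\mathsf{emb}(\mathcal O)=9/4$ was computed in [8]; we give a direct argument. As in Theorem 13, we may assume that every image of a clique embedding into $\mathcal O$ contains some $z_j$ or two of the $u_j$. It then meets at least four of the nine edges that contain some $z_j$. So $4k\le9\lambda$, and Lemma 14 gives $\mathsf{emb}(\mathcal O^+)\le9/4$. Using each $\{z_j\}$ twice and each $\{u_l,u_{l'}\}$ once embeds $K_9$ into $\mathcal O^+$ with depth 4. ∎

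No edge meets all three shares of $\alpha_p$, so this example uses the Gram matrix argument of Theorem 8.

## 7 Gaps Between the Embedding Powers and Submodular Width

We now show that $\mathsf{cemb}/\mathsf{emb}$ is unbounded. The variables will come in blocks, and two blocks will be joined only through a random half of each. A coded vertex can be read from any half of its block. An ordinary image must either be large, which is costly, or risk missing the half it needs.

### 7.1 Random Halves

Fix an integer $q\ge2$ and put $M=16^{q^2}$. Let $V$ be the disjoint union of $b\le q^4M$ *blocks* $U_1,\dots,U_b$, each of size $2q$. Partition the blocks into *groups*, and identify each group with the union of its blocks.

For every ordered pair $(i,j)$ of blocks in different groups, we will choose a set $X_{ij}\subseteq U_i$ of size $q$. Two sets $S,S'\subseteq V$ are *apart* if no group meets both. They are *linked* if, for some $(i,j)$, the set $S$ meets $X_{ij}$ and $S'$ meets $X_{ji}$.

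**Lemma 16.** The sets $X_{ij}$ can be chosen so that the following holds. Let $\delta<1/6$, and let $S$ be any random nonempty subset of $V$ such that

1. $\Pr[|S|>q]\le3\delta$;
2. $S$ meets any fixed union of at most $qM$ blocks with probability at most $\delta$;
3. $S$ meets any fixed union of at most $q$ groups with probability at most $\delta$.

Then two sets in the support of $S$ are apart and not linked.

*Proof.* Call a sequence $S_1,\dots,S_M$ of nonempty sets *scattered* if each has size at most $q$, no block meets two of them, and at least half of the $\binom M2$ pairs are apart. We first choose the $X_{ij}$ so that every scattered sequence contains a pair that is apart and not linked.

Pick the $X_{ij}$ uniformly and independently. Such a set avoids $t\le q$ given elements of $U_i$ with probability
$$\prod_{l=0}^{t-1}\frac{q-l}{2q-l}\ \ge\ \binom{2q}{q}^{-t/q}\ \ge\ 4^{-t}.$$
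The first inequality holds because the factors decrease with $l$, and their product over $0\le l<q$ is $\binom{2q}q^{-1}$.

Fix a scattered sequence and a pair $S_x,S_y$, with $x<y$, that is apart. Consider the event that $X_{ij}\cap S_x=\emptyset$ whenever $U_i$ meets $S_x$ and $U_j$ meets $S_y$. It implies that the pair is not linked, and it has probability at least $4^{-|S_x||S_y|}\ge4^{-q^2}$. The events for different pairs depend on disjoint collections of sets $X_{ij}$, so they are independent.

There are at most $|V|^{qM}$ scattered sequences. Since $|V|\le2q^5M\le M^2$, we have $\ln|V|<6q^2$. Hence the probability that some scattered sequence has all its apart pairs linked is at most
$$\exp\Big(6q^3M-4^{-q^2}\,\frac{M(M-1)}4\Big)<1.$$
Here we used $4^{q^2}\ge24q^3+1$, which holds for $q\ge2$. So a suitable choice exists, and we fix it.

It remains to find a scattered sequence in the support of $S$. Suppose $S_1,\dots,S_x$ have been chosen, each of size at most $q$, where $0\le x<M$. Draw $S$ and consider three bad events.

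- The set $S$ has more than $q$ elements. This has probability at most $3\delta$.
- It meets a block that an earlier set meets. This has probability at most $\delta$, by assumption 2.
- It fails to be apart from more than $x/2$ earlier sets. By assumption 3, it fails for each earlier set with probability at most $\delta$. By Markov's inequality, this event has probability at most $2\delta$.

Since $6\delta<1$, some outcome avoids all three events, and we take it as $S_{x+1}$. The resulting sequence is scattered. ∎

### 7.2 A Polynomial Gap for Hypergraphs

**Theorem 17.** For every integer $q\ge2$, there is a hypergraph $\mathcal H_q$ with
$$\mathsf{cemb}(\mathcal H_q)=\mathsf{subw}(\mathcal H_q)=q^3\qquad\text{and}\qquad\mathsf{emb}(\mathcal H_q)\le6q^2.$$

*Proof.* Take $q^2$ groups of $q^2M$ blocks each, so that $b=q^4M$. Choose the $X_{ij}$ by Lemma 16. For $X\subseteq V$, put
$$\mu(X)=\sum_{i=1}^b\min\{1,|X\cap U_i|/q\}.$$
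The hypergraph $\mathcal H_q$ has two kinds of hyperedges.

- The *inner* hyperedges are the nonempty sets $X$ that lie in one group and satisfy $\mu(X)\le qM$.
- The *cross* hyperedges are the sets $X_{ij}\cup X_{ji}$.

Any $qM$ blocks of one group form an inner hyperedge. So each group is covered by $q$ hyperedges, and $\mathsf{subw}\le\rho^*(V)\le q^3$.

Embed $K_b$ by giving vertex $i$ threshold $q$ and the $2q$ singletons of $U_i$ as shares. These touch pairwise, and the load function is $\mu$. A pair $i,j$ is decoded by $U_i\cup U_j$ if the two blocks lie in the same group, and by $X_{ij}\cup X_{ji}$ otherwise. Cross hyperedges have load 2, so the depth is $qM$. Hence $\mathsf{cemb}\ge b/(qM)=q^3$, and Theorem 7 gives the equalities.

Now take a clique embedding of $K_k$ of depth $\lambda$, and let $S$ be the image of a uniformly random clique vertex. Put $\delta=q^2\lambda/k$. Then $S$ meets any union of at most $q^2$ hyperedges with probability at most $\delta$. We check the assumptions of Lemma 16.

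Any $qM$ blocks are covered by at most $q^2$ inner hyperedges, one per group. Any $q$ groups are also covered by $q^2$ inner hyperedges. This gives assumptions 2 and 3.

For assumption 1, choose independently in each group a uniformly random set of $q^2M$ of its $2q^3M$ vertices. Each chosen set is an inner hyperedge. Their union $Y$ misses a fixed set of more than $q$ vertices with probability at most
$$\Big(1-\frac1{2q}\Big)^q\le e^{-1/2}<\frac23.$$
Therefore $\frac13\Pr[|S|>q]\le\Pr[S\cap Y\ne\emptyset]\le\delta$.

Two images that are apart can touch only through a cross hyperedge, and so they must be linked. Lemma 16 thus forces $\delta\ge1/6$, that is, $k/\lambda\le6q^2$. ∎

### 7.3 An Unbounded Gap for Graphs

**Theorem 18.** For every integer $q\ge2$ and $b=q^2\,16^{q^2}$, there is a graph $\mathcal G_q^+$ with
$$\frac{qb}2\le\mathsf{cemb}(\mathcal G_q^+)\le\mathsf{subw}(\mathcal G_q^+)\le qb\qquad\text{and}\qquad\mathsf{emb}(\mathcal G_q^+)\le6b.$$
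In terms of $w=\mathsf{subw}(\mathcal G_q^+)$, this gives $\mathsf{cemb}\ge w/2$ and $\mathsf{emb}=O(w/\sqrt{\log w})$.

*Proof.* Take $b=q^2M$ blocks, each forming its own group, and choose the $X_{ij}$ by Lemma 16. Let $\mathcal G_q$ be the graph obtained by making every block a clique and joining every $X_{ij}$ completely to $X_{ji}$. Each block is covered by $q$ edges, so $\mathsf{fhw}(\mathcal G_q)\le qb$.

Take a clique embedding of $K_k$ into $\mathcal G_q$ of depth $\lambda$. Let $S$ be the image of a uniformly random clique vertex, and put $\delta=b\lambda/k$. Each of the $2qb$ vertices lies in $S$ with probability at most $\lambda/k$. So $\Pr[|S|>q]\le2\delta$ by Markov's inequality. Any $qM$ blocks are covered by $q^2M=b$ edges, which gives assumptions 2 and 3 of Lemma 16. Images that are apart must again be linked. Hence $\delta\ge1/6$, and $\mathsf{emb}(\mathcal G_q)\le6b$.

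We now define $\mathcal G_q^+$, together with a coded embedding of the clique on $[b]\times[2q]$. For every unordered pair of distinct clique vertices $\alpha=(i,x)$ and $\beta=(j,y)$, add a vertex $t_{\alpha\beta}$. Its neighborhood is $X_{ij}\cup X_{ji}$ if $i\ne j$, and $U_i$ if $i=j$. Both are cliques of size $2q$. Lemma 14 therefore gives $\mathsf{emb}(\mathcal G_q^+)\le6b$ and $\mathsf{subw}(\mathcal G_q^+)\le qb$.

Give $\alpha=(i,x)$ threshold $q$ and, for each $u\in U_i$, the share
$$\{u\}\cup\{t_{\alpha\beta}:\beta\ne\alpha,\ t_{\alpha\beta}\text{ is adjacent to }u\}.$$
These $2q$ shares are connected and touch pairwise. The set $\{t_{\alpha\beta}\}$ decodes $\alpha$ and $\beta$, so every edge containing it does too. It meets no share of another clique vertex, so its load is 2. A vertex of $\mathcal G_q$ lies in one share of each of $2q$ clique vertices, so its load is also 2. By subadditivity, the depth is at most 4. Hence $\mathsf{cemb}(\mathcal G_q^+)\ge2qb/4$.

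The last statement follows from $\log w=\Theta(q^2)$. ∎

### 7.4 Remaining Gaps

Coded embeddings do not always reach the submodular width. The hyper-boat $Q_{hb}$ has the hyperedges $Y=\{y_1,y_2,y_3\}$, $Z=\{z_1,z_2,z_3\}$ and $e_j=\{y_j,z_j\}$ for $j\in[3]$. By [10], it has $\mathsf{emb}=7/4$ and $\mathsf{subw}=2$.

**Proposition 19.** Every hypergraph satisfies $\mathsf{cemb}(\mathcal H)\le\sqrt{|E|}$. Moreover, $\mathsf{cemb}(Q_{hb})=\mathsf{emb}(Q_{hb})$.

*Proof.* Take a coded embedding of $K_k$ of depth $\lambda$. Every pair in $[k]^2$ is decoded by some hyperedge, and each hyperedge decodes at most $\lambda$ vertices. Thus $k^2\le|E|\lambda^2$.

For $Q_{hb}$, we may assume $k>\lambda$. Let $F_i$ be the set of hyperedges that decode $i$. We have $|F_i|\ge2$, since otherwise one hyperedge would decode every clique vertex.

The intersection graph of the five hyperedges is $K_{2,3}$, and its edges correspond to the variables. Suppose a set $F$ of at least two hyperedges is connected in this graph. Then the variables lying in two members of $F$ form a connected set $S(F)$, which meets exactly the hyperedges of $F$.

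If $F_i$ is connected, let $F_i'=F_i$. Otherwise, either $F_i\subseteq\{e_1,e_2,e_3\}$ or $F_i=\{Y,Z\}$. In the first case, adding either of $Y,Z$ makes it connected. In the second, adding any $e_j$ does. In both cases the candidate hyperedges cover $V$, so their $\ell_i$-values sum to at least 1. We can therefore form $F_i'$ by adding one random candidate, choosing each $f$ with a rational probability of at most $\ell_i(f)$.

Let $L$ be a common denominator of all these probabilities. Replace each $i$ by $L$ clique vertices whose images follow the distribution of $S(F_i')$. These images touch pairwise, because the sets $F_i$ are nonempty and intersect pairwise. We obtain a clique embedding of $K_{kL}$ of depth at most $\lambda L$. ∎

## 8 Related Work

**Clique Embeddings.** Bringmann and Gorbachev [7] use clique embeddings to classify the graphs of submodular width below 2. In [8], they compute $\mathsf{emb}$ on small graphs and identify the octahedron graph and the boat as the smallest with $\mathsf{emb}<\mathsf{subw}$. They also exhibit polynomial gaps between these two parameters. Theorem 17 shows that a polynomial gap can be closed entirely by a better reduction from cliques. Lanzinger [12] proves that unbounded submodular width implies unbounded clique embedding power.

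**Widths and Circuits.** Fan, Koutris and Zhao [11] prove lower bounds for semiring circuits in terms of an entropic variant of submodular width. Those bounds are unconditional, but concern a restricted model of computation. Lanzinger, Merkl and Suciu [13] separate the widths defined by several classes of polymatroids.

**Codes and Consistency Tests.** Storing a value so that any $d$ short pieces recover it is Rabin's information dispersal [17]. Linear encodings of vertices also appear in inapproximability results for $k$-clique [14, 9].

Enforcing linear equations by fixing quadratic statistics goes back to Behrend [5]. Abboud, Lewi and Williams [1] expand a square and guess its pairwise terms to reduce $k$-SUM to $k$-clique. Alon, Efremenko and Sudakov [4] use Behrend-type constructions to test equality in networks. Closest to our argument is the work of Vrana and Christandl [18], who combine squared norms with Theorem 9 to distill GHZ states. Lemma 10 and the norm computation in Theorem 8 adapt their construction. The union bound in Lemma 16 follows the classical argument on clique minors in random graphs [6].

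## 9 Conclusion

We have given a semiring-oblivious reduction from $k$-clique whose exponent is never below the clique embedding power and is sometimes polynomially above it. Under the Boolean Clique Conjecture, it determines the combinatorial exponent of the box queries, of $\mathcal O^+$, and of the hypergraphs $\mathcal H_q$.

We have not improved the lower bounds for the boat, the hyper-boat or the octahedron graph itself. Proposition 19 shows that the hyper-boat needs a different idea. Two other questions are whether $\mathsf{cemb}$ can grow faster than $\mathsf{emb}^{3/2}$, and whether codes that mix different clique vertices give still larger exponents.
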